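\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\begin{document}

\title{A short proof of oracle power for the estimated score transformation in association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When regression errors are not Gaussian, association tests gain power if the residuals are transformed by the score $f'/f$ of the error density. The main theorem of Liu and Wang (2025) states that replacing this score by a kernel estimate, computed once from the null residuals, costs no power against weak signals. We give a short proof. For independent errors, exchangeability reduces the theorem to the mean square consistency of the estimate at one observation. For least squares residuals, we show that censoring one tail makes them contiguous to censored independent errors, so the same conclusion carries over. The estimator is used exactly as proposed, with no trimming, sample splitting or discretization. One derivative of the density suffices, and the covariates may have arbitrary leverages.
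\end{abstract}

\noindent\textbf{Keywords:} Adaptive tests; Contiguity; Exchangeability; Kernel methods; Local alternative.

\section{Introduction}

Estimating the error score in order to improve a test is an old idea. It appears in the rank tests of \citet{hajek1962}, and it underlies the adaptive estimators of \citet{stone1975}, \citet{bickel1982} and \citet{schick1987}. In this literature the estimator is usually modified to suit the proof. Its denominator is kept away from zero, the sample is split, or the preliminary estimate is rounded to a grid. Recent work on kernel residual likelihoods by \citet{xu2026} likewise uses leave-one-out sums and a density floor.

Motivated by biobank data, \citet{liu2025} proposed a procedure with none of these modifications. They fit the null model by least squares, form a Gaussian kernel estimate $\hat f$ from the residuals, and insert the values of $\hat f'/\hat f$ at those same residuals into the Burden statistic or the sequence kernel association test (SKAT) of \citet{wu2011}. Their Theorem~4, which justifies the procedure, says that these tests have the same local power as the oracle tests based on $f'/f$.

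The route outlined in their article goes through the consistency of $\hat f$ and $\hat f'$ under local alternatives. Any such argument must then overcome two obstacles. The ratio $\hat f'/\hat f$ is unstable in the tails, and its errors are summed with weights of order $n^{-1/2}$ over residuals that depend on the estimator and on each other.

We deal with these obstacles by symmetry and censoring. The test weights sum to zero, so an exchangeable vector of errors contributes only its mean square. Residuals are not exchangeable, and their joint law is singular. Once one tail is censored, however, they are contiguous to censored independent errors. The kernel estimate on one half-line is almost unaffected by censoring the opposite tail, so we can treat the two half-lines separately.

Several ingredients are borrowed. The exchangeability bound is the variance calculation for rank statistics \citep{hajek1967}. The Jensen bound for Gaussian mixture scores is in \citet{jiang2009}, the covering argument comes from kernel regression \citep{devroye1980}, and the Fourier bound is that of \citet{parzen1962}. All four are proved below. The censoring lemma plays the role of Le Cam's discretization device and is similar in spirit to the conditional limit theorems of \citet{diaconis1988}; we do not know an earlier statement of it.

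Section~\ref{sec:back} describes the model, the tests and the classical contiguity result that we cite. Section~\ref{sec:main} states the theorem and three lemmas, and Section~\ref{sec:disc} compares the approaches. Complete proofs follow in the supplementary materials at the end of this paper.

\section{Background}\label{sec:back}

\subsection{The model and notations}

We test $H_0:\beta=0$ in the model
\[
Y=Z\alpha+G\beta+\epsilon .
\]
The matrices $Z$ and $G$ are nonrandom, of sizes $n\times q$ and $n\times p$, with $p$ and $q$ fixed. The matrix $Z$ has full rank and contains the intercept. The errors $\epsilon_i$ are i.i.d.\ with density $f$, mean zero and variance $\sigma^2<\infty$.

Let the columns of $U$ be an orthonormal basis of the column space of $Z$, and put
\[
P_Z=I_n-UU^\top,\qquad e=P_ZY,\qquad A=n^{-1/2}P_ZG .
\]
Thus $e$ is the vector of null residuals, $A^\top U=0$ and $A^\top\mathbf 1=0$. The rows of $A$ and $U$ are $a_i^\top$ and $u_i^\top$, and $\|u_i\|^2$ is the $i$-th leverage. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Scalar functions, and the maximum $\vee$ and minimum $\wedge$, act on vectors coordinatewise. Constants $C$ do not depend on $n$. The oracle transformation is $\psi_0=f'/f$, set to zero where $f=0$.

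\begin{condition}\label{con:G}
$A^\top A$ converges to a positive definite matrix $\Sigma$, and $\max_i\|a_i\|\to0$.
\end{condition}

\begin{condition}\label{con:f}
$f$ is continuously differentiable and $I_f=E\psi_0(\epsilon_1)^2<\infty$. In addition, either (i) $f>0$ everywhere, or (ii) $\max_i\|u_i\|\to0$.
\end{condition}

Under Condition~\ref{con:f} we have $f'=\psi_0f$ and $\int|f'|\le I_f^{1/2}$. Hence $f$ is bounded, $E\psi_0(\epsilon_1)=0$ and $I_f>0$. As the errors have mean zero, we can fix $\eta>0$ such that $P(\epsilon_1<-2\eta)$ and $P(\epsilon_1>2\eta)$ are both positive.

\subsection{Test statistics}

For a transformation $\psi$ and a fixed weight vector $w\ne0$, define
\[
\hat\sigma_\psi^2=\frac{\|P_Z\psi(e)\|^2}{n-q},\qquad
S_\psi=\frac{A^\top\psi(e)}{\hat\sigma_\psi},\qquad
T_{\mathrm{Linear},\psi}=w^\top S_\psi,\qquad
T_{\mathrm{SKAT},\psi}=\|S_\psi\|^2 .
\]
The tests reject when $|T_{\mathrm{Linear},\psi}|$ or $T_{\mathrm{SKAT},\psi}$ exceeds a critical value. This value is fixed or convergent, as are the usual ones computed from $A^\top A$.

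Let $K$ be the standard normal density, $h=n^{-1/5}$ and $K_h=h^{-1}K(\cdot/h)$. For any $x\in\mathbb R^n$, put
\[
f_x(y)=\frac1n\sum_{j=1}^nK_h(y-x_j),\qquad \psi_x=f_x'/f_x .
\]
The transformation of \citet{liu2025} is $\hat\psi=\psi_e$.

\subsection{Contiguity}

We use the following result for densities with finite Fisher information \citep[Chapter~VI]{hajek1967}. Suppose that $\delta\in\mathbb R^n$ is nonrandom, $\|\delta\|=O(1)$ and $\max_i|\delta_i|\to0$. Then the law of $\epsilon+\delta$ is \emph{contiguous} to that of $\epsilon$: a statistic that tends to zero in probability at $\epsilon$ also does so at $\epsilon+\delta$. If $\sum_i\delta_i=0$, the log likelihood ratio satisfies
\begin{equation}\label{eq:lan}
\sum_{i=1}^n\log\frac{f(\epsilon_i-\delta_i)}{f(\epsilon_i)}
=-\delta^\top\psi_0(\epsilon)-\tfrac12I_f\|\delta\|^2+o_P(1).
\end{equation}
(The book treats centered shifts. Contiguity for general $\delta$ follows by applying that case to $(\delta,-\delta)$.)

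\section{The proposed approach}\label{sec:main}

\subsection{Asymptotic power of the estimated transformation}

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{con:G} and~\ref{con:f} hold and $\|\beta\|=O(n^{-1/2})$.

(a) $S_{\hat\psi}-S_{\psi_0}\to0$ in probability.

(b) If $\sqrt n\,\beta\to\theta$, both vectors converge in distribution to $N(-I_f^{1/2}\Sigma\theta,\Sigma)$.

(c) For both the linear test and SKAT, the probability that $\hat\psi$ and $\psi_0$ lead to different decisions tends to zero. In particular, they give the same asymptotic power.
\end{theorem}

Taking $\beta=0$ in (b) gives the null distributions.

\begin{corollary}
Under Conditions~\ref{con:G} and~\ref{con:f} and $H_0$, $T_{\mathrm{Linear},\hat\psi}$ converges in distribution to $N(0,w^\top\Sigma w)$ and $T_{\mathrm{SKAT},\hat\psi}$ to $\sum_j\lambda_j\chi^2_{1,j}$. Here the $\lambda_j$ are the eigenvalues of $\Sigma$ and the chi-squared variables are independent.
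\end{corollary}

\begin{remark}
These statements contain Theorem~4 and Corollary~1 of \citet{liu2025}. Condition~\ref{con:G} is equivalent to their design condition. They assume $I_f<\infty$ and a uniformly continuous $f''$, and we do not need $f''$. Their standing requirement that the transformation be continuously differentiable forces $f>0$, because $f'=\psi_0f$. Their setting is therefore case (i), in which we assume nothing further about $Z$. Case (ii) is an addition. It covers, for example, centered lognormal and $\chi^2_5$ errors.
\end{remark}

\subsection{The estimator at independent errors}

Put $b=h^{-1}\sqrt{2\log n}$. The first lemma is deterministic. It shows why no trimming is needed at a data point.

\begin{lemma}\label{lem:det}
The following hold for all large $n$, uniformly in $x\in\mathbb R^n$.

(a) If $y$ is a coordinate of $x$, then $|\psi_x(y)|\le b$, and every positive differentiable function $r$ satisfies
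\begin{equation}\label{eq:ratio}
\Bigl|\psi_x(y)-\frac{r'(y)}{r(y)}\Bigr|\le\frac{|f_x'(y)-r'(y)|+b\,|f_x(y)-r(y)|}{r(y)} .
\end{equation}

(b) Let $y\in\mathbb R$. Obtain $\tilde x$ from $x$ by moving coordinates that are at distance at least $\eta$ from $y$ both before and after the move. Then $|f_x(y)-f_{\tilde x}(y)|+|f_x'(y)-f_{\tilde x}'(y)|\le n^{-3}$. If $y$ is a coordinate of $x$, then also $|\psi_x(y)-\psi_{\tilde x}(y)|\le n^{-1}$.
\end{lemma}

The second lemma concerns a single observation in an i.i.d.\ sample. No rate is required.

\begin{lemma}\label{lem:iid}
Under Condition~\ref{con:f}, $E\{\psi_\epsilon(\epsilon_1)-\psi_0(\epsilon_1)\}^2\to0$.
\end{lemma}

\subsection{Why censor the residuals?}

Under $H_0$, $e=\epsilon-U\hat t$ with $\hat t=U^\top\epsilon$. Contiguity would apply if $\hat t$ were nonrandom. Censoring hides the exact values of a positive fraction of the errors, and these hidden values spread out the conditional law of $\hat t$. It is then enough to control a statistic on average over nonrandom shifts.

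To allow high leverages, let $L$ be a nonrandom set of indices with $\max_{i\notin L}\|u_i\|\to0$. Let $\epsilon^*$ be an independent copy of $\epsilon$, and define $e^*_i=e_i$ for $i\notin L$ and $e_i^*=\epsilon_i^*$ for $i\in L$. In case (ii), $L$ may be empty, and then $e^*=e$.

\begin{lemma}\label{lem:cens}
Assume Condition~\ref{con:f} and $H_0$, and let $R_n:\mathbb R^n\to\mathbb R$ be measurable. If $R_n(\epsilon\vee(-\eta))\to0$ in probability, then $R_n(e^*\vee(-\eta))\to0$ in probability. The same holds with $\wedge\,\eta$ in place of $\vee(-\eta)$.
\end{lemma}

\subsection{Extensions}

Parts (a) and (b) of Theorem~\ref{thm:main} concern the whole vector $S_\psi$. Hence (c) also holds for any continuous function of $(S_\psi,A^\top A)$ whose limit law has no atom at the critical value. Weighted and ridge-type quadratic statistics are examples.

\section{Discussion}\label{sec:disc}

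The proof never analyzes the kernel estimator under the alternative, and it never differentiates $\hat\psi$ or $\psi_0$. It uses no empirical process bounds and no uniform control over $\alpha$. One argument handles the oracle and estimated transformations, both test statistics, and the variance estimate. Uniform consistency of $\hat f$ and $\hat f'$ enters only in Step~3 below, which can be skipped when the maximal leverage tends to zero.

No result of \citet{liu2025} is used. Their proof is in a supplement that was not available to us, so our comparison is with the outline in their main text. Like their theorem, ours assumes independent errors and a fixed significance level.

\appendix
\section*{Supplementary materials}
\setcounter{section}{1}

Throughout, $\bar f=K_h*f$, and $n$ is large.

\subsection{Proof of Lemma~\ref{lem:det}}

Let $y$ be a coordinate of $x$. Put $v_j=(x_j-y)/h$ and $\omega_j=\exp(-v_j^2/2)$. Then $h\psi_x(y)=\sum_j\omega_jv_j/\sum_j\omega_j$, and one of the $\omega_j$ equals $1$. Jensen's inequality gives
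\[
\exp\{h^2\psi_x(y)^2/2\}\le n\Big/\sum_j\omega_j\le n ,
\]
so $|\psi_x(y)|\le b$. Inequality \eqref{eq:ratio} follows from the identity $r\psi_x-r'=(f_x'-r')-\psi_x(f_x-r)$.

The first claim of (b) holds because $K_h+|K_h'|$ is smaller than any power of $1/n$ outside $(-\eta,\eta)$. For the second, use \eqref{eq:ratio} with $r=f_{\tilde x}$. Since $y$ is still a coordinate of $\tilde x$, we have $r(y)\ge K(0)/(nh)$. \qed

\subsection{Proof of Lemma~\ref{lem:iid}}

On an interval $J$ of length $h$ we have $\bar f\ge h^{-1}K(1)\int_Jf$. Therefore
\begin{equation}\label{eq:cover}
\int_J f/\bar f\le h/K(1).
\end{equation}

\emph{Bias.} Define $Q\varphi=\{K_h*(\varphi f)\}/\bar f$, so that $Q\psi_0=\bar f'/\bar f$. Apply Jensen's inequality, and then \eqref{eq:cover} on the intervals $[s+jh,s+(j+1)h]$, $j\in\mathbb Z$:
\[
\int(Q\varphi)^2f\le\int\varphi(s)^2f(s)\Bigl\{\int K_h(y-s)\frac{f(y)}{\bar f(y)}\,dy\Bigr\}ds
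\le\frac{2\sum_{j\ge0}K(j)}{K(1)}\int\varphi^2f .
\]
So $Q$ is bounded on $L^2(f)$, uniformly in $n$. For bounded continuous $\varphi$, $Q\varphi\to\varphi$ boundedly on $\{f>0\}$. Such functions are dense, so $\bar f'/\bar f\to\psi_0$ in $L^2(f)$.

\emph{Fluctuation.} Condition on $\epsilon_1=y$, and put $m=m(y)=nh\bar f(y)$. For $j=0,1$ we have $|K^{(j)}|\le1/2$ and $(K^{(j)})^2\le K$. As an estimate of $\bar f^{(j)}(y)$, the average $f_\epsilon^{(j)}(y)$ therefore has conditional bias at most $1/(nh^{1+j})$, caused by its first term, and conditional variance at most $\bar f(y)/(nh^{1+2j})$. By \eqref{eq:ratio} with $r=\bar f$,
\[
E\bigl[\{\psi_\epsilon(y)-\bar f'(y)/\bar f(y)\}^2\bigm|\epsilon_1=y\bigr]\le2(h^{-2}+b^2)(m^{-1}+m^{-2}).
\]
This is at most $8b^2/m$ when $m\ge1$. When $m<1$, use $|\psi_\epsilon(y)|\le b$ instead. With $g=(\bar f'/\bar f)\,1\{m\ge1\}$, we obtain
\[
E\{\psi_\epsilon(\epsilon_1)-g(\epsilon_1)\}^2\le8b^2E\{1\wedge m(\epsilon_1)^{-1}\}.
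\]
Chebyshev's inequality on $|y|>n^{1/4}$, and \eqref{eq:cover} on the rest of the line, give
\[
E\{1\wedge m(\epsilon_1)^{-1}\}\le\sigma^2n^{-1/2}+Cn^{1/4}/(nh)\le Cn^{-1/2}.
\]
Since $b^2n^{-1/2}=2n^{-1/10}\log n$, the fluctuation tends to zero. The last display also shows that $P\{m(\epsilon_1)<1\}\to0$, so $g\to\psi_0$ in $L^2(f)$. \qed

\subsection{Proof of Lemma~\ref{lem:cens}}

By symmetry, it suffices to treat $\vee(-\eta)$. Since $f$ is continuous and positive somewhere below $-2\eta$, we can write $f=\kappa f_1+(1-\kappa)f_2$. Here $0<\kappa<1$, $f_1$ and $f_2$ are densities, and $f_1$ is a smooth bump with finite Fisher information, supported below $-2\eta$. Generate the errors with $i\notin L$ from this mixture. Let $B$ consist of $L$ and the indices drawn from $f_1$, and let
\[
\mathcal F=\sigma\bigl(B,\ (\epsilon_i)_{i\notin B},\ \epsilon^*\bigr).
\]

\emph{The set of bad shifts is small.} For $t\in\mathbb R^q$, let $x_i(t)=\epsilon_i-u_i^\top t$ for $i\notin L$ and $x_i(t)=\epsilon_i^*$ for $i\in L$, so that $e^*=x(\hat t)$. Fix $\gamma,M>0$, and put
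\[
\mathcal T=\{t:\|t\|\le M,\ |R_n(x(t)\vee(-\eta))|>\gamma\}.
\]
For each fixed $t$, contiguity gives $P(t\in\mathcal T)\to0$. Hence $E\,\mathrm{vol}(\mathcal T)\to0$ by bounded convergence. Moreover, $\mathcal T$ is determined by $\mathcal F$ as soon as $M\max_{i\notin L}\|u_i\|\le\eta$, because all coordinates in $B\setminus L$ are then censored.

\emph{The estimate rarely falls in it.} The matrix $V=\sum_{i\in B}u_iu_i^\top$ satisfies $EV\succeq\kappa I_q$ and
\[
E\|V-EV\|^2\le\sum_{i\notin L}\|u_i\|^4\le q\max_{i\notin L}\|u_i\|^2\to0 .
\]
So the event $\mathcal G=\{V\succeq\kappa I_q/2\}$, which belongs to $\mathcal F$, has probability tending to one.

Given $\mathcal F$, the errors in $B$ are independent, each with density $f$ or $f_1$. A density $r$ with Fisher information $I_r$ satisfies $\int\{\sqrt{r(y-s)}-\sqrt{r(y)}\}^2dy\le s^2I_r/4$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Shifting these errors by a vector $\delta$ thus changes conditional probabilities by at most $C\|\delta\|$.

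On $\mathcal G$, take $\delta_i=u_i^\top V^{-1}s$ for $i\in B$, where $s\in\mathbb R^q$. This shift moves $\hat t$ by $s$, and $\|\delta\|^2=s^\top V^{-1}s\le2\|s\|^2/\kappa$. Consequently
\[
P(\hat t\in\mathcal T\mid\mathcal F)\le P(\hat t+s\in\mathcal T\mid\mathcal F)+C\|s\|.
\]
Averaging over $s\in[0,c]^q$ bounds the right side by $c^{-q}\mathrm{vol}(\mathcal T)+Cc$. Since $E\|\hat t\|^2=q\sigma^2$,
\[
P\{|R_n(e^*\vee(-\eta))|>\gamma\}\le q\sigma^2/M^2+P(\mathcal G^c)+c^{-q}E\,\mathrm{vol}(\mathcal T)+Cc .
\]
Let $n\to\infty$, and then $c\to0$ and $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work under $H_0$ until Step~4. Define the norm $N(d)=\|A^\top d\|+n^{-1/2}\|d\|$ on $\mathbb R^n$, and call a random vector $d$ \emph{negligible} if $N(d)\to0$ in probability. With $\rho=\max_i\|a_i\|+n^{-1/2}\to0$, we have $N(d)\le C\|d\|$ and $N(d)\le\rho\sum_i|d_i|$.

If $d$ is exchangeable, then $Edd^\top=(Ed_1^2-Ed_1d_2)I_n+(Ed_1d_2)\mathbf 1\mathbf 1^\top$. Since $A^\top\mathbf 1=0$, it follows that
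\begin{equation}\label{eq:exch}
EN(d)^2\le C\,Ed_1^2\qquad\text{for exchangeable }d .
\end{equation}

Let $\Psi(x)$ denote either of the vectors $\psi_0(x)$ and $\psi_x(x)$. We shall prove that
\begin{equation}\label{eq:goal}
\Psi(e)-\psi_0(\epsilon)\ \text{ is negligible.}
\end{equation}
Choose smooth, compactly supported functions $\varphi_k$ converging to $\psi_0$ in $L^2(f)$. Below, $C_k$ denotes constants that may depend on $k$ but not on $n$. Let $k=k_n\to\infty$ so slowly that $C_k(\rho+n^{-1/20})\to0$ for each of the finitely many such constants that occur.

In case (ii), take $L=\emptyset$. Otherwise let $L$ index the $k$ largest leverages, so that $\max_{i\notin L}\|u_i\|^2\le q/k\to0$. Write $\varphi=\varphi_k$ and $D(x)=\Psi(x)-\varphi(x)$. Then
\[
\Psi(e)-\psi_0(\epsilon)=\{\varphi(e)-\psi_0(\epsilon)\}+D(e^*)+\{D(e)-D(e^*)\},
\]
and we show that each of the three terms is negligible.

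\medskip\noindent\emph{Step 1: the smooth term.} The vector $\varphi(\epsilon)-\psi_0(\epsilon)$ is negligible by \eqref{eq:exch}. Next, $\|\varphi(e)-\varphi(\epsilon)\|\le C_k\|\hat t\|$, and Taylor's formula gives
\[
\bigl\|A^\top\{\varphi(e)-\varphi(\epsilon)\}+W\hat t\,\bigr\|\le C_k\rho\|\hat t\|^2,
\qquad W=\sum_i\varphi'(\epsilon_i)\,a_iu_i^\top .
\]
Here $EW=0$ because $A^\top U=0$, and so $E\|W\|^2\le C_k\rho^2$. Since $\hat t=O_P(1)$, the vector $\varphi(e)-\varphi(\epsilon)$ is negligible too.

\medskip\noindent\emph{Step 2: the main term.} Write $D=D^++D^-$, where $D_i^+(x)=D_i(x)1\{x_i\ge0\}$. The vector $D^+(\epsilon)$ is exchangeable, and $ED_1^+(\epsilon)^2\to0$ by Lemma~\ref{lem:iid} and the choice of $\varphi$. It is therefore negligible by \eqref{eq:exch}. By Lemma~\ref{lem:det}(b),
\[
\|D^+(x)-D^+(x\vee(-\eta))\|\le n^{-1/2}\qquad\text{for every }x .
\]
Lemma~\ref{lem:cens}, with $R_n=N\circ D^+$, now shows that $D^+(e^*)$ is negligible. The same argument with $x\wedge\eta$ applies to $D^-(e^*)$.

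\medskip\noindent\emph{Step 3: high leverages.} There is nothing to prove if $L=\emptyset$, so assume $f>0$. Put $\Delta(x)=\sup_y\{|f_x-\bar f|+|f_x'-\bar f'|\}(y)$. The empirical characteristic function of $\epsilon$ has variance at most $1/n$ at each point, so Fourier inversion gives
\[
E\Delta(\epsilon)\le n^{-1/2}\int(1+|s|)\exp(-h^2s^2/2)\,ds\le Cn^{-1/10}.
\]
Split the supremum into $y\ge0$ and $y<0$. Applying Lemmas~\ref{lem:det}(b) and~\ref{lem:cens} to each half, as in Step~2, yields $n^{1/20}\Delta(e^*)\to0$ in probability. The same holds for $\Delta(e)$, because changing $k$ coordinates gives
\begin{equation}\label{eq:swap}
|f_e-f_{e^*}|\le k/(nh),\qquad|f_e'-f_{e^*}'|\le k/(nh^2).
\end{equation}

Let $J=[-k-\eta,k+\eta]$. As $f$ is positive and $f'$ is continuous and integrable, $1/\bar f+|\bar f'|\le C_k$ on $J$ for all $h\le1$. With probability tending to one, therefore, $1/f_x+|f_x'|\le C_k$ on $J$ for both $x=e$ and $x=e^*$. Also, by Chebyshev's inequality, all $e_i$ and $e_i^*$ with $i\in L$ lie in $[-k,k]$ with probability at least $1-2\sigma^2/k$.

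On these events, the $k$ coordinates of $D(e)-D(e^*)$ in $L$ are bounded by $C_k$. In the oracle case the other coordinates vanish. In the kernel case they are at most $1/n$ if $e_i\notin J$, by Lemma~\ref{lem:det}(b), and at most $C_kb/(nh)$ if $e_i\in J$, by \eqref{eq:ratio} and \eqref{eq:swap}. Thus
\[
N\{D(e)-D(e^*)\}\le C_k\bigl(\rho+n^{-1/10}\sqrt{\log n}\bigr)\to0 .
\]
This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: power.} The law of large numbers and $E\|U^\top\psi_0(\epsilon)\|^2=qI_f$ give $n^{-1}\|P_Z\psi_0(\epsilon)\|^2\to I_f$ in probability. By \eqref{eq:goal}, for both $\psi=\psi_0$ and $\psi=\hat\psi$, we have $\hat\sigma^2_\psi\to I_f$ in probability and
\begin{equation}\label{eq:rep}
S_\psi=I_f^{-1/2}A^\top\psi_0(\epsilon)+o_P(1)\qquad\text{under }H_0 .
\end{equation}

Under the alternative, $e=P_Z(\epsilon+\delta)$ with $\delta=A\sqrt n\,\beta$. This shift satisfies $\|\delta\|=O(1)$, $\max_i|\delta_i|\to0$ and $\sum_i\delta_i=0$. Both statistics depend on the response only through $e$, so contiguity and \eqref{eq:rep} give (a).

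Suppose that $\sqrt n\,\beta\to\theta$. By the Lindeberg theorem, \eqref{eq:lan} and \eqref{eq:rep} are jointly asymptotically normal under $H_0$. The limit of $S_\psi$ is $N(0,\Sigma)$, and its covariance with the limiting log likelihood ratio is $-I_f^{1/2}\Sigma\theta$. Le Cam's third lemma \citep[Example~6.7]{vaart1998} states that under the alternative the limit mean is shifted by this covariance, with the variance unchanged. This is (b).

Finally, every subsequence has a further subsequence along which $\sqrt n\,\beta$ converges. Along it, the limit laws of $|w^\top S_{\psi_0}|$ and $\|S_{\psi_0}\|^2$ have no atoms. Together with (a), this proves (c). \qed

\end{document}
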